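# The Hyperbolic Conjecture for Two-File DNA Retrieval Holds over $\mathbb F_q$ If and Only If $q\le 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block-structured retrieval in DNA-based storage. Two files of $s_1$ and $s_2$ symbols are encoded by a linear code over $\mathbb F_q$, and encoded symbols are drawn uniformly with replacement until the requested file can be decoded. Bar-Lev conjectured that the expected retrieval times satisfy $s_1/E_1+s_2/E_2\le1$ whenever $\max\{s_1,s_2\}\ge2$. We decide this conjecture for every finite field. Over $\mathbb F_2$ and $\mathbb F_3$ it is true, for all code lengths and all such file sizes. Over every larger field it is false, as shown by an explicit code with $(s_1,s_2)=(1,2)$. For files of at least two symbols each, the proof compares the gain from coding across files with the cost of the linearly dependent draws that a small field forces. A single-symbol file is handled by a separate induction. We also show that $s_1/E_1+s_2/E_2\le 1+\frac1{16s_1}+\frac1{16s_2}$ for every linear code over every finite field.

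## I. Introduction

A DNA-based storage system keeps its data in an unordered pool of short strands, and a sequencer reads random samples from this pool. The cost of retrieval is therefore governed by the number of samples needed for decoding. The study of this *coverage depth* was initiated in [3], both for the entire database and for a single information symbol. Exact formulas for general linear codes were given in [4]. Requests for whole files were considered in [5], and requests for general sets of symbols in [6].

Bar-Lev [1] studied the trade-off between the expected retrieval times $E_1,E_2$ of two complementary files of sizes $s_1,s_2$. She proved that $s_1/E_1+s_2/E_2$ exceeds $1$ by at most the fraction of *mixed* columns of the generator matrix, that is, columns that involve both files. Her central conjecture states that mixed columns never push this sum above $1$, unless $s_1=s_2=1$. A later preprint [2] also concerns a hyperbolic bound for file retrieval. Its text was not available to us, so we make no claim about overlap with it, and nothing below depends on it.

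The conjecture places no restriction on the field. For full recovery, however, the field is known to matter, because a small field forces linear dependencies among the draws [7]. Gross et al. [8] and, independently, Kong et al. [9] proved that simplex codes minimize this loss. We show that a loss of the same kind occurs before the first of two files is recovered, and that it decides the conjecture. Our contributions are as follows.

(i) We prove the conjecture for every binary and every ternary linear code (Theorem 3). No assumption is made on the length or on the columns.

(ii) For every prime power $q\ge4$, we give a code of length $3(q^2-1)$ with $(s_1,s_2)=(1,2)$ that violates it (Proposition 13).

(iii) Over every finite field, we prove $(E_1-s_1)(E_2-s_2)>(s_1-\frac14)(s_2-\frac14)$ (Theorem 8). The conjecture asks for the lower bound $s_1s_2$.

(iv) For $q\le3$ and $s_1,s_2\ge2$, we prove that on average at least a quarter of a draw is linearly dependent on earlier ones before either file is recovered (Lemma 5). Together with a one-file estimate (Lemma 4), this closes the gap in (iii).

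Several ingredients have precedents. Bounding a collision probability by the number of projective points is the main step of [8]. Inequality (8) is a sample-path analogue of the converse for priority encoding transmission [12]. Lemma 6 is a special case of Meyer's time-change theorem [13], and we prove it directly. The constant $\gamma_1^2=\pi/4$ in Theorem 8 also appears in the random-access bounds of [10], [11].

Section II gives the model, and Section III states the main theorem. Section IV bounds the number of dependent draws. Section V treats files of at least two symbols, and Section VI treats a single-symbol file. Section VII analyzes the counterexample, and Section VIII concludes.

## II. Definitions and Preliminaries

Throughout, $z_+=\max\{z,0\}$ and $\phi(z)=z/(1-z)$. The function $\phi$ is increasing and convex on $[0,1)$.

### A. Encoding Model and File Structure

Let $k=s_1+s_2$. As in [1], we identify the files with subspaces $F_1,F_2$ of dimensions $s_1,s_2\ge1$ such that $F_1\oplus F_2=\mathbb F_q^k$. A uniformly chosen column of a rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$ has a distribution $\mu$ whose support spans $\mathbb F_q^k$. Our lower bounds hold for every distribution with spanning support, so they also cover nonuniform sampling.

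**Definition 1 (Retrieval times).** Let $g_1,g_2,\ldots$ be independent draws from $\mu$, and let $V_t=\langle g_1,\ldots,g_t\rangle$. Put
$$\tau_i=\min\{t:F_i\subseteq V_t\},\qquad E_i=\mathbb E[\tau_i],\qquad x=E_1-s_1,\qquad y=E_2-s_2 .$$

We have $x,y\ge0$, and clearing denominators gives
$$1-\frac{s_1}{E_1}-\frac{s_2}{E_2}=\frac{xy-s_1s_2}{E_1E_2}.\tag{1}$$
Conditioning $\mu$ on nonzero vectors multiplies both $E_i$ by $1-\mu(0)$. When proving lower bounds on $x$ and $y$, we may and do assume $\mu(0)=0$.

### B. Full Recovery

**Lemma 1 ([8, Theorem IV.1]).** For any distribution on $\mathbb F_q^m$ with spanning support, the expected number of independent draws needed to span $\mathbb F_q^m$ is at least
$$L_q(m)=\sum_{j=0}^{m-1}\frac{q^m-1}{q^m-q^j}.$$
The simplex code attains this value.

If the distribution has mass $a$ at zero, the bound improves to $L_q(m)/(1-a)$ by the conditioning above. Every term of $L_q(m)$ is at least $1$. For $q\le3$ and $m\ge3$, the last two terms are at least $13/12$ and $13/9$. Hence, for $q\le 3$,
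$$L_q(2)\ge\tfrac73,\qquad L_q(m)\ge m+\tfrac{19}{36}\quad(m\ge3).\tag{2}$$

### C. Retrieval in Dimension Three

Let $(s_1,s_2)=(1,2)$. We call subspaces of dimensions one and two *points* and *lines*. The $q^2-1$ lines that differ from $F_2$ and do not contain $F_1$ are called *oblique*. Let $p_H$ be the probability that $V_t$ equals the line $H$ for some $t$. Conditioning on the first draw gives
$$p_H=\sum_{P\subset H}\phi(\mu(P))\,\bigl(\mu(H)-\mu(P)\bigr),\tag{3}$$
where $P$ ranges over points. Let $T$ be the first time at which $V_t+F_1=\mathbb F_q^3$, and put
$$A=\sum_{P\ne F_1}\phi(\mu(P)),\qquad p=p_{F_2},\qquad p_0=\sum_{H\text{ oblique}}p_H,\qquad \Omega=\sum_{H\text{ oblique}}p_H\,\phi(\mu(H)).$$

**Lemma 2.** For $(s_1,s_2)=(1,2)$,
$$x=A+p\bigl(1+\phi(\mu(F_2))\bigr)+p_0+\Omega,\qquad y=\mathbb E[T]-2+p_0+\Omega .$$

*Proof.* Once the span reaches a proper subspace $V$, leaving it takes $1+\phi(\mu(V))$ draws on average. Summing over the subspaces that do not contain $F_1$ gives $E_1$. Next, $\tau_2\ge T$, and $V_T$ is the whole space, the line $F_2$, or an oblique line. In the first two cases $\tau_2=T$. In the third, $\tau_2$ is the time at which the span leaves that line. ∎

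## III. Motivation and Problem Formulation

The statement under study is the following.

**Conjecture 1 ([1, Conjecture 1]).** If $\max\{s_1,s_2\}\ge2$, then $s_1/E_1+s_2/E_2\le1$ for every rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$.

In [1], the hyperbola is approached by long file-dedicated MDS codes, which need growing fields. Two examples show what happens over a fixed field.

**Example 1.** Encode each file by a repeated simplex code, giving $F_i$ a fraction $\rho_i$ of the columns. Then $E_i=L_q(s_i)/\rho_i$. Since $L_q(s)-s<\sum_{j\ge1}1/(q^j-1)<2$, the sum $s_1/E_1+s_2/E_2$ tends to $1$ as both sizes grow. Thus the constant $1$ cannot be lowered over any field.

**Example 2.** Let $(s_1,s_2)=(1,2)$. For each nonzero $v\in\mathbb F_q^2$, take the three columns $(1,\mathbf 0)$, $(0,v)$ and $(1,v)$, and call the resulting matrix $G_q$. The formulas of Section VII give the following rounded values.

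| $q$ | $E_1$ | $E_2$ | $1/E_1+2/E_2$ |
|---|---|---|---|
| 2 | 2.2500 | 4.1250 | 0.9293 |
| 3 | 2.1823 | 3.8345 | 0.9798 |
| 4 | 2.1690 | 3.7031 | 1.0011 |
| 5 | 2.1647 | 3.6267 | 1.0134 |

**Problem 1.** Determine the fields over which Conjecture 1 holds.

The threshold visible in Example 2 is the answer.

**Theorem 3.** If $q\in\{2,3\}$ and $\max\{s_1,s_2\}\ge2$, then every rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$ satisfies
$$\frac{s_1}{E_1}+\frac{s_2}{E_2}<1 .$$
For every prime power $q\ge4$, the matrix $G_q$, with $(s_1,s_2)=(1,2)$, satisfies $1/E_1+2/E_2>1$.

## IV. Dependent Draws over Small Fields

### A. One file

Let $U_t=V_t+F_1$. Call draw $t$ *internal* if $g_t\in U_{t-1}$, and *external* otherwise. Almost surely there are exactly $s_2$ external draws. The dimension of $V_t\cap F_1$ is unchanged by an external draw and grows by at most one at an internal draw. Hence draw $\tau_1$ is internal, and the number $C$ of internal draws up to time $\tau_1$ is at least $s_1$.

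Over a small field, $C$ is often larger, even when the entire sequence $\mathcal U=(U_t)_{t\ge0}$ is prescribed.

**Lemma 4.** If $s_1\ge2$, then $\Pr[C\ge s_1+m\mid\mathcal U]\ge(q+1)^{-m}$ for every integer $m\ge0$.

*Proof.* Given $\mathcal U$, the draws are independent, and $g_t$ has distribution $\mu(\cdot\mid D_t)$. Here $D_t=U_t$ for an internal draw and $D_t=U_t\setminus U_{t-1}$ for an external one.

Let $b_0$ be the time of the $(s_1-1)$-th internal draw, and let $b_1<\dots<b_\ell$ be the later external times. Condition also on the draws before $b_0$. The space $V_{b_0-1}$ has codimension at least two in $U_{b_0}$. Fix $K\supseteq V_{b_0-1}$ of codimension exactly two in $U_{b_0}$.

The $q+1$ hyperplanes of $U_{b_0}$ through $K$ partition $U_{b_0}$ into $q+1$ cells, once the vectors of $K$ are assigned to one of them. Let $H_0$ be the hyperplane whose cell contains $g_{b_0}$, and put $H_j=H_{j-1}+\langle g_{b_j}\rangle$. Then $H_j$ is a hyperplane of $U_{b_j}$, and $H_j\cap U_{b_i}=H_i$ for $i\le j$. Since $H_0+F_1=U_{b_0}$, it follows that $F_1\not\subseteq H_\ell$.

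Put $\theta_j=\mu(H_j\cap D_{b_j})/\mu(D_{b_j})$. For $j\ge1$, given $H_{j-1}$, the possible values of $H_j$ partition $D_{b_j}$ into $q$ cells. For every $j\geq 0$, the number $\theta_j$ is at least the conditional probability of the cell containing $g_{b_j}$. A distribution on at most $q+1$ cells has entropy at most $\ln(q+1)$, so
$$\mathbb E[\ln\theta_j]\ge-\ln(q+1).$$

Given $g_{b_0},\ldots,g_{b_\ell}$, an internal draw at a time $t>b_0$ with $U_t=U_{b_j}$ lies in $H_\ell$ with probability
$$\sum_{i\le j}c_i\theta_i\ \ge\ \prod_{i\le j}\theta_i^{c_i},\qquad c_i=\frac{\mu(D_{b_i})}{\mu(U_t)}.$$
The weights $c_i$ sum to $1$ and depend only on $\mathcal U$ and $t$. Hence the first $m$ internal draws after $b_0$ all lie in $H_\ell$ with probability at least $\mathbb E\prod_i\theta_i^{n_i}$, for fixed exponents $n_i\ge0$ with sum $m$. By Jensen's inequality, this is at least $(q+1)^{-m}$. On this event, the span is still contained in $H_\ell$ after $s_1-1+m$ internal draws, so $C\ge s_1+m$. ∎

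### B. Two files

Let $\tau=\min\{\tau_1,\tau_2\}$ and $W=\tau-\dim V_\tau$. Thus $W$ counts the dependent draws made before either file is recovered. Lemma 4 does not bound $W$, since the dependent draws it finds may come after $\tau_2$.

**Lemma 5.** If $q\le3$ and $s_1,s_2\ge2$, then $\mathbb E[W]\ge\frac14$.

*Proof.* Call a subspace *open* if it contains neither file. Let $\mathcal A_t$ be the event that $V_t$ is open and has dimension $t$. Put
$$w_t=\Pr[\mathcal A_t,\ g_{t+1}\in V_t],\qquad f_t=\Pr[\mathcal A_t,\ V_{t+1}\text{ is not open}],$$
so that $\Pr[\mathcal A_t]-\Pr[\mathcal A_{t+1}]=w_t+f_t$. We first show that
$$f_t\le3w_t\quad(t\le k-3),\qquad f_{k-2}\le\tfrac{15}4w_{k-2}.\tag{4}$$

Fix $t\le k-2$. Split the event defining $w_t$ according to the least $a$ with $g_{t+1}\in V_a$. Split the event defining $f_t$ according to the least $a$ for which $V_a+\langle g_{t+1}\rangle$ is not open. In both cases $1\le a\le t$, because $\mu(0)=0$ and $s_1,s_2\ge2$.

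Fix $a$ and the draws $g_b$ with $b\le t$ and $b\ne a$. Let $K'$ be their span, and let $K=V_{a-1}$. In this proof, a *point* is a subspace $P\supset K$ of dimension $a$, and its mass is $m(P)=\mu(P\setminus K)$. Call $P$ *admissible* if $K'+P$ is open of dimension $t$. The event $\mathcal A_t$ says that $P=K+\langle g_a\rangle$ is an admissible point. The conditional contribution to $w_t$ is therefore $\sum m(P)^2$, summed over admissible points.

In the corresponding part of $f_t$, the point $P'=K+\langle g_{t+1}\rangle$ is open, while $P+P'$ contains a file, say $F_1$. We claim that $P'$ is also admissible. Since $\dim V_{t+1}=t+1$, the space $K'+P'$ has dimension $t$ and meets $P+P'$ exactly in $P'$. It therefore does not contain $F_1$. It does not contain $F_2$ either, since otherwise $V_{t+1}$ would contain both files although $t+1<k$.

Write $P\sim P'$ if $P$ and $P'$ are admissible and $P+P'$ is not open. The contribution to $f_t$ is at most the sum over ordered pairs
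$$\sum_{P\sim P'}m(P)m(P')\ \le\ \sum_Pm(P)^2\sum_{P':\,P'\sim P}\frac{z(P')}{z(P)},\tag{5}$$
where the inequality holds for any positive weights $z$ by the AM–GM inequality (the Schur test).

If $F_i\subseteq P+P'$, then $P+P'=P+F_i$. Each file therefore gives $P$ at most $q\le3$ neighbors. If no point has neighbors through both files, then $z\equiv1$ bounds the inner sum in (5) by $3$.

Otherwise $k=\dim(P+F_1+F_2)\le a+2$ for some $P$, which forces $a=t=k-2$. The points then form a projective plane, and the images of the two files span it. There are two configurations.

- *The images are distinct lines.* Give their common point weight $5/3$ and all other points weight $1$. The inner sums are at most $18/5$ and $11/3$, respectively.
- *The images are a line and a point off it.* This point is not admissible. Give the points of the line weight $11/4$ and all other points weight $1$. The inner sums are at most $3+8/11$ and $1+11/4$, respectively.

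All these values are at most $15/4$, which proves (4).

It remains to treat the last two dimensions. Let $V$ be open of codimension two. Put $\lambda=\mu(V)$, and let $\theta$ be the probability that the next draw makes the span contain a file. Starting from $V$, the expected number of dependent draws before $\tau$ is
$$w(V)=\phi(\lambda)+\sum_H\frac{\mu(H)-\lambda}{1-\lambda}\,\phi(\mu(H)),$$
where $H$ ranges over the open hyperplanes through $V$. An elementary computation, given in the Appendix, shows that
$$w(V)\ge\tfrac14+\tfrac54\lambda-\tfrac13\theta.\tag{6}$$
Combining (4) and (6), we obtain
$$\begin{aligned}
\mathbb E[W]&\ge\sum_{t\le k-3}w_t+\tfrac14\Pr[\mathcal A_{k-2}]+\tfrac54w_{k-2}-\tfrac13f_{k-2}\\
&\ge\tfrac14\sum_{t\le k-3}(w_t+f_t)+\tfrac14\Pr[\mathcal A_{k-2}]=\tfrac14 .
\end{aligned}$$
∎

## V. A Product Bound via Exponential Clocks

Let $Z_c$ and $Z'_c$ denote gamma variables of shape $c$ and scale $1$, with primed variables independent of unprimed ones. Put $\gamma_c=\mathbb E\sqrt{Z_c}=\Gamma(c+\frac12)/\Gamma(c)$. The sequence $\gamma_c^2/c$ tends to $1$, and its consecutive ratios are $1+\frac1{4c(c+1)}\le\exp(\frac1{4c}-\frac1{4(c+1)})$. Hence
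$$c\ \ge\ \gamma_c^2\ \ge\ c\,e^{-1/(4c)}\ >\ c-\tfrac14.\tag{7}$$

### A. A bound for every field

Let draw $t$ last $\varepsilon_t$ units of time, where the $\varepsilon_t$ are exponential of mean $1$, independent of each other and of the draws. Put $\lambda_t=\mu(U_{t-1})$, and let $\sigma_c$ be the index of the $c$-th internal draw. Define
$$X^{(c)}=\sum_{t\le\sigma_c}\lambda_t\varepsilon_t,\qquad X_1=X^{(C)}=\sum_{t\le\tau_1}\lambda_t\varepsilon_t,\qquad Y_1=\sum_{t\ge1}(1-\lambda_t)\varepsilon_t .$$
Define $X_2$ and $Y_2$ in the same way with the two files exchanged.

**Lemma 6.** For each fixed $c\geq1$, the pair $(X^{(c)},Y_1)$ is distributed as $(Z_c,Z'_{s_2})$.

*Proof.* Fix $u,v\ge0$. Let $u_t=u$ if $t\le\sigma_c$ and $u_t=0$ otherwise; this is determined before draw $t$. Assign to draw $t$ the factor $\exp(-(u_t\lambda_t+v(1-\lambda_t))\varepsilon_t)$, multiplied by $1+u_t$ if the draw is internal and by $1+v$ if it is external.

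Given the past, the draw is internal with probability $\lambda_t$, so the factor has conditional mean $1$. The running products form a martingale bounded by $(1+u)^c(1+v)^{s_2}$. Passing to the limit gives $\mathbb E\,e^{-uX^{(c)}-vY_1}=(1+u)^{-c}(1+v)^{-s_2}$. ∎

**Lemma 7.** For every $\alpha>0$,
$$\alpha E_1+E_2\ge(1+\alpha)(k+\mathbb E[W])-\mathbb E\bigl(\sqrt{\alpha Y_1}-\sqrt{X_1}\bigr)_+^2-\mathbb E\bigl(\sqrt{Y_2}-\sqrt{\alpha X_2}\bigr)_+^2 .$$

*Proof.* Put
$$T_i=\sum_{t\le\tau_i}\varepsilon_t,\qquad R=\sum_{t\le\tau}\varepsilon_t+\sum_{t>\tau}\bigl(1-\mu(V_{t-1})\bigr)\varepsilon_t .$$
Then $\mathbb E[T_i]=E_i$ and $\mathbb E[R]=\mathbb E[\tau]+\mathbb E[k-\dim V_\tau]=k+\mathbb E[W]$.

Suppose that $\tau_1\le\tau_2$, and write $X=X_1$ and $Y=Y_1$. Since $U_t=V_t$ for $t\ge\tau_1$, we have $R=X+Y$. The ratios $X/T_1$ and $1-Y/T_2$ are the time averages of $\lambda_t$ up to $\tau_1$ and up to $\tau_2$, respectively. As $\lambda_t$ is nondecreasing,
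$$\frac X{T_1}+\frac Y{T_2}\le1.\tag{8}$$
We claim that, for all $\alpha,\beta>0$,
$$\alpha T_1+\beta T_2\ge(\alpha+\beta)R-\bigl(\sqrt{\alpha Y}-\sqrt{\beta X}\bigr)_+^2 .\tag{9}$$
If $\alpha Y\ge\beta X$, the right side equals $(\sqrt{\alpha X}+\sqrt{\beta Y})^2$, and (9) follows from (8) by the Cauchy–Schwarz inequality. Otherwise, (8) gives $XT_1+YT_2\ge R^2$ and, since $T_1\le T_2$, also $T_2\ge R$. Therefore
$$\alpha T_1+\beta T_2=\frac\alpha X(XT_1+YT_2)+\Bigl(\beta-\frac{\alpha Y}X\Bigr)T_2\ge(\alpha+\beta)R .$$

When $\tau_2<\tau_1$, the same argument applies with the files exchanged. Subtracting both squared terms gives a bound valid in either case. Set $\beta=1$ and take expectations. ∎

We will use the following fact twice. If $c>0$ and $\alpha a+b\ge2c\sqrt\alpha$ for all $\alpha>0$, then $a,b>0$ and $ab\ge c^2$.

**Theorem 8.** Over every finite field, and for all $s_1,s_2\ge1$,
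$$xy\ge\gamma_{s_1}^2\gamma_{s_2}^2>\bigl(s_1-\tfrac14\bigr)\bigl(s_2-\tfrac14\bigr),\qquad \frac{s_1}{E_1}+\frac{s_2}{E_2}\le1+\frac1{16s_1}+\frac1{16s_2}.$$

*Proof.* We have $X_1\ge X^{(s_1)}$, and similarly for $X_2$. By Lemma 6, the two subtracted terms in Lemma 7 sum to at most
$$\mathbb E\Bigl(\sqrt{\alpha Z'_{s_2}}-\sqrt{Z_{s_1}}\Bigr)^2=\alpha s_2+s_1-2\sqrt\alpha\,\gamma_{s_1}\gamma_{s_2}.$$
Since $W\ge0$, we get $\alpha x+y\ge2\sqrt\alpha\,\gamma_{s_1}\gamma_{s_2}$, which proves the first claim.

Let $\delta=\frac1{8s_1}+\frac1{8s_2}$. By (7), the numbers $a=x/s_1$ and $b=y/s_2$ satisfy $ab\ge e^{-2\delta}$. Hence
$$\frac{s_1}{E_1}+\frac{s_2}{E_2}=1+\frac{1-ab}{1+a+b+ab}\le1+\frac{1-e^{-2\delta}}{(1+e^{-\delta})^2}=1+\tanh\frac\delta2\le1+\frac\delta2 .$$
∎

### B. Binary and ternary codes

Substituting $\mathbb E[W]\ge\frac14$ in the preceding proof suffices when $s_1=s_2$. For unequal sizes we also need Lemma 4 and the following inequality, which is proved in the Appendix.

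**Lemma 9.** Let $s\ge2$ be an integer. Let $J$ be an integer variable, independent of the gamma variables, with $\Pr[J\ge m]=4^{-m}$ for all $m\ge0$. Then, for every $a>0$,
$$\mathbb E\bigl(a-\sqrt{Z_{s+J}}\bigr)_+^2+\mathbb E\bigl(\sqrt{Z_s}-a\bigr)_+^2\le(a-\sqrt s)^2+\tfrac14 .$$

**Theorem 10.** If $q\le3$ and $s_1,s_2\ge2$, then $xy>s_1s_2$.

*Proof.* The variables $X^{(c)}$ and $Y_1$ are functions of $\mathcal U$ and $(\varepsilon_t)$. Given these, Lemma 4 shows that $C$ stochastically dominates $s_1+J$. Since $X^{(c)}$ increases with $c$, Lemma 6 gives
$$\mathbb E\bigl(\sqrt{\alpha Y_1}-\sqrt{X_1}\bigr)_+^2\le\mathbb E\Bigl(\sqrt{\alpha Z'_{s_2}}-\sqrt{Z_{s_1+J}}\Bigr)_+^2 .$$
As before, the other subtracted term in Lemma 7 is at most $\mathbb E(\sqrt{Z_{s_1}}-\sqrt{\alpha Z'_{s_2}})_+^2$. Apply Lemma 9 with $a=\sqrt{\alpha Z'_{s_2}}$ and average over $a$. The two terms then sum to at most
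$$\alpha s_2+s_1+\tfrac14-2\sqrt{\alpha s_1}\,\gamma_{s_2}.$$

Lemmas 5 and 7 now give $\alpha(x-\frac14)+y\ge2\sqrt{\alpha s_1}\,\gamma_{s_2}$ for all $\alpha>0$. By (7), and by symmetry,
$$\bigl(x-\tfrac14\bigr)y>s_1\bigl(s_2-\tfrac14\bigr),\qquad x\bigl(y-\tfrac14\bigr)>s_2\bigl(s_1-\tfrac14\bigr),$$
with all factors positive. The first inequality shows that $y\ge s_1$ or $x\ge s_2$. If $y\ge s_1$, it gives $xy>s_1s_2+(y-s_1)/4\ge s_1s_2$. If $x\ge s_2$, the second inequality gives the same conclusion. ∎

## VI. A Single-Symbol File

When $s_1=1$, a single draw can recover $F_1$, and Lemma 5 does not apply. We use induction on $s_2$ instead.

### A. The base case

**Proposition 11.** If $q\le3$ and $(s_1,s_2)=(1,2)$, then $xy>2$.

*Proof.* We bound the terms of Lemma 2. Put $u_0=1/(1-\mu(F_1))$, and define $u$ by $\mathbb E[T]=\frac73u$. Lemma 1, applied modulo $F_1$, gives $u\ge u_0\ge1$. Let $B=12/(12u-1)$. There are at most twelve points other than $F_1$, so convexity gives
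$$A\ge12\,\phi\Bigl(\frac1{12u_0}\Bigr)\ge B,\qquad\text{while}\qquad \mathbb E[T]-2=\frac7{3B}-\frac{65}{36}\ge\frac13.\tag{10}$$

*The probability of reaching a line that misses $F_1$.* Let $\ell_i$ be the lines through $F_1$, and put $m_i=\mu(\ell_i\setminus F_1)$. Then
$$\mathbb E[T]=u_0+u_0\sum_i\frac{m_i}{1/u_0-m_i},\qquad p+p_0=\sum_i\ \sum_{F_1\ne P\subset\ell_i}\mu(P)\,\frac{1/u_0-m_i}{1-\mu(P)} .$$
Each $\ell_i$ has at most three points other than $F_1$, so the sum of $\mu(P)(1-\mu(P))$ over them is at most $m_i(1-m_i/3)$. By the Cauchy–Schwarz inequality,
$$\frac1{p+p_0}\le u_0^2\sum_i\frac{m_i(1-m_i/3)}{1/u_0-m_i}=\Bigl(u_0-\frac13\Bigr)\Bigl(\frac73u-u_0\Bigr)+\frac{u_0}3 .$$
The last expression increases with $u_0$ for $u_0\le u$, so it is at most $u(12u-1)/9$. Thus, for every real $z$,
$$p+p_0\ge\frac{9B^2}{12+B}\ge(6z-z^2)B-12z^2,\tag{11}$$
where the second step is the inequality $(3B-z(12+B))^2\ge0$.

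*The time spent on such a line.* Let $H$ be a line, and put $h=\mu(H)$ and $m=\phi(h)$. Since $H$ has at most four points, (3) and convexity give
$$p_H=h-(1-h)\sum_{P\subset H}\phi(\mu(P))\le\frac{3h^2}{4-h}=\frac{3m^2}{(1+m)(4+3m)}.\tag{12}$$
This implies $p_H(\frac25-m)\le\frac1{200}$, because
$$(1+m)(4+3m)-600m^2\bigl(\tfrac25-m\bigr)=(4m-1)^2\bigl(\tfrac{75}2m+\tfrac{63}{16}\bigr)+m+\tfrac1{16}>0 .$$
There are at most eight oblique lines, so
$$\Omega\ge\tfrac25p_0-\tfrac1{25}.\tag{13}$$

For $H=F_2$, (12) gives $m\ge\frac92p$, since $4/m+7+3m\ge 7+4\sqrt3>\frac{27}2$. It also gives $m\ge\frac73\phi(p)$. Maximizing over $p$ under each of these bounds yields, for every $d\ge0$,
$$p\bigl(d-\phi(\mu(F_2))\bigr)\le D(d):=\min\Bigl\{\frac{d^2}{18},\ \Bigl(\sqrt{d+\tfrac73}-\sqrt{\tfrac73}\Bigr)^2\Bigr\}.\tag{14}$$

*Linear bounds.* Fix $\alpha>0$ and $z\in[0,6]$, and put $\nu=\frac75(1+\alpha)$. Lemma 2, together with (10), (13) and (14), gives
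$$\alpha x+y\ge\alpha B+\frac7{3B}+\nu(p+p_0)-\frac{65}{36}-\frac{1+\alpha}{25}-\alpha D\Bigl(\frac\nu\alpha-1\Bigr).$$
Substituting (11) and minimizing over $B>0$, we obtain
$$\alpha x+y\ge2\sqrt{\tfrac73\bigl(\alpha+\nu(6z-z^2)\bigr)}-12\nu z^2-\frac{65}{36}-\frac{1+\alpha}{25}-\alpha D\Bigl(\frac\nu\alpha-1\Bigr).\tag{15}$$
The table lists six choices of $(\alpha,z)$. The entry $c$ is the right side of (15), rounded down.

| $\alpha$ | $z$ | $c$ | interval for $x$ | $x(c-\alpha x)$ at the endpoints |
|---|---|---|---|---|
| 4 | 0.12 | 5.79 | $[0.59,\,0.85]$ | 2.0237, 2.0315 |
| 2 | 0.15 | 4.09 | $[0.85,\,1.2]$ | 2.0315, 2.028 |
| 1 | 0.18 | 2.90 | $[1.2,\,1.7]$ | 2.04, 2.04 |
| 1/2 | 0.21 | 2.07 | $[1.7,\,2.4]$ | 2.074, 2.088 |
| 1/4 | 0.22 | 1.47 | $[2.4,\,3.2]$ | 2.088, 2.144 |
| 1/10 | 0.24 | 0.99 | $[3.2,\,6.5]$ | 2.144, 2.21 |

In each row $xy\ge x(c-\alpha x)$, and this function of $x$ is concave. Hence $xy>2$ for $0.59\le x\le6.5$. If $x>6.5$, then $y\ge\frac13$ gives the claim.

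Finally, suppose that $x<0.59$. Since $x\ge B+9B^2/(12+B)$, we have $B<0.45$. Therefore
$$xy\ge(1+0.72B)\bigl(\tfrac73-\tfrac{65}{36}B\bigr).$$
The right side is concave in $B$ and exceeds $2$ at both $B=0$ and $B=0.45$. ∎

### B. The induction step

**Proposition 12.** If $q\le3$ and $(s_1,s_2)=(1,s)$ with $s\ge2$, then $xy>s$.

*Proof.* By Proposition 11, we may assume that $s\ge3$ and that the claim holds for $s-1$. Put $a=\mu(F_1)<1$ and $b=\mu(F_2)$. Note that $x>0$, and set
$$\eta=\frac sx,\qquad w=\frac{sa}{1-a},\qquad r=\sqrt{1-\frac1s},\qquad\theta=2s(1-r)=\frac2{1+r},\qquad\kappa=\frac{55}{36}.$$
Let $x_g$ and $y_g$ be the conditional means of $\tau_1-1$ and $\tau_2-s$ given $g_1=g$. We bound $\eta x_g+sy_g/\eta$, whose average over $g$ is $s+xy$.

If $g\in F_1$, then $x_g=0$. Lemma 1 and (2), applied modulo $F_1$, give
$$y_g\ge1+\frac{s+19/36}{1-a}-s\ge w+\kappa .$$

If $g\notin F_1$, pass to the $s$-dimensional quotient by $\langle g\rangle$. The image of $F_1$ has dimension one, and the image of $F_2$ contains a complement of it. By induction, $(x_g-1)y_g\ge s-1=sr^2$. Hence
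$$\eta x_g+\frac{sy_g}\eta\ge2s+\eta-\theta+\frac{s\,(y_g-r\eta)^2}{\eta\,y_g}.$$
If also $g\notin F_2$, the image of $F_2$ is the whole quotient, so $y_g\ge\kappa$ by (2). In that case the last term is at least $s(\kappa-r\eta)_+^2/(\eta\kappa)$.

Recovering $F_1$ requires a draw outside $F_2$. Thus $1+x\ge1/(1-b)$, that is, $b\le s/(s+\eta)$. With $d=\eta-w$, this gives
$$\frac{1-a-b}{1-a}\ge\frac d{s+\eta}.$$
Averaging over $g$ and multiplying by $\eta/(1-a)$, we find that
$$\frac{\eta\,(xy-s)}{1-a}\ge w(w+\kappa-2\eta)+\eta(\eta-\theta)+dK=d^2-(\kappa-K)d+(\kappa-\theta)\eta,$$
where
$$K=\frac{(\kappa-r\eta)_+^2}{\kappa(1+\eta/s)}\in[0,\kappa].$$
Put $\beta=2\sqrt{\kappa-\theta}$. Then $\beta>1.3$ for $s=3$, and $\beta>1.35$ for $s\ge4$. It suffices to show that the quadratic in $d$ has negative discriminant, that is, $\kappa-K<\beta\sqrt\eta$.

If $r\eta\ge\kappa$, this follows from $1.3\sqrt\kappa>\kappa$. Otherwise, with $z=\sqrt\eta$, it is equivalent to
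$$\frac{r^2}\kappa z^2+\frac\beta sz+\frac\beta z>\frac\kappa s+2r .$$
By $z^2\ge2z-1$, the identity $1/s=1-r^2$, and the AM–GM inequality, it is enough that
$$2\sqrt{\beta\min\{\beta,2/\kappa\}}>\kappa+2r-\Bigl(\kappa-\frac1\kappa\Bigr)r^2 .$$
For $s=3$, the left side exceeds $2.6$ and the right side is below $2.58$. For $s\ge4$, the left side exceeds $2.658$. The right side increases on $0\le r\le1$, so it is at most $2+1/\kappa<2.655$. ∎

## VII. A Counterexample over Every Larger Field

**Proposition 13.** For every prime power $q\ge4$, the matrix $G_q$ of Example 2 satisfies $xy<2$.

*Proof.* The point $F_1$ has mass $\frac13$. Each of the $q+1$ points of $F_2$ has mass $\frac1{3(q+1)}$, and each of the other $q^2-1$ points has mass $\frac1{3(q^2-1)}$. The complement of a line through $F_1$ has mass $\frac{2q}{3(q+1)}$. An oblique line has mass $h=\frac{2q-1}{3(q^2-1)}$. It follows that $\mathbb E[T]=3+\frac3{2q}$ and
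$$A=\frac{q+1}{3q+2}+\frac{q^2-1}{3q^2-4},\qquad p=\frac q{3(3q+2)},\qquad p_0=\frac{2qA}{3(q+1)}-p .$$
By Lemma 2,
$$x=A+\frac32p+\frac{p_0}{1-h},\qquad y=1+\frac3{2q}+\frac{p_0}{1-h}.$$

For $q=4$, we get $x=\frac{6841}{5852}<1.17$ and $y=\frac{19933}{11704}<1.704$, so $xy<1.994$.

For $q\ge5$, we have $A\le\frac6{17}+\frac{24}{71}<0.691$ and $\frac32p<\frac16$. Moreover $p_0/(1-h)\le\frac13$, since
$$3(1-h-3p_0)=\frac2{3q+2}+\frac{6q-8}{3q^2-4}-\frac{2q-1}{q^2-1}\ge\frac2{3q+2}-\frac5{3(q^2-1)}\ge0 .$$
Hence $x<1.191$ and $y<1.634$, so $xy<1.95$. ∎

*Proof of Theorem 3.* By (1), the first statement follows from Theorem 10 and Proposition 12, after exchanging the files if necessary. The second follows from Proposition 13. ∎

## VIII. Conclusion

The hyperbolic conjecture of [1] is true over $\mathbb F_2$ and $\mathbb F_3$ and false over every other finite field. Coding across files can lower the product $(E_1-s_1)(E_2-s_2)$ only slightly below $s_1s_2$. Over the two smallest fields, dependent draws cost more than this gain unless $s_1=s_2=1$. Three questions are not answered by our results.

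**Individual partitions.** The counterexample has $(s_1,s_2)=(1,2)$. For a fixed $q\ge4$, we have not determined which other partitions admit a violation. Over $\mathbb F_4$, our example exceeds the bound by only about $0.1\%$, which suggests that violations over this field may be rare.

**The exact region over a fixed field.** The inequality in Theorem 3 is strict. For fixed $q$ and fixed file sizes, it would be interesting to know whether distributions invariant under $\mathrm{GL}(F_1)\times\mathrm{GL}(F_2)$ trace the Pareto boundary.

**More files.** Lemmas 5 and 7 use the fact that the two files together span the whole space. Extending the small-field bound to three or more files would need a different argument.

## Appendix

*Proof of (6).* Let $r=1-\lambda-\theta$. This is the sum of $\mu(H)-\lambda$ over the open hyperplanes $H$ through $V$, of which there are at most four. The function $m\mapsto m\,\phi(\lambda+m)$ is convex. If there are four open hyperplanes, then $\theta=0$, and
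$$w(V)\ge\lambda+\Bigl(\lambda+\frac{1-\lambda}4\Bigr)\ge\frac14+\frac54\lambda .$$

Otherwise there are at most three. With $h=\lambda+r/3$, convexity gives
$$w(V)\ge\phi(\lambda)+\frac{r\,\phi(h)}{1-\lambda}\ge\lambda+\lambda^2+\lambda^3+r(h+h^2+\lambda h)=\lambda+Q_2+Q_3,$$
where
$$Q_2=\lambda^2+\lambda r+\tfrac13r^2,\qquad Q_3=\lambda^3+2\lambda^2r+\lambda r^2+\tfrac19r^3 .$$
Put $v=\lambda+\frac47r$, so that the right side of (6) equals $\lambda+\frac7{12}v-\frac1{12}$. The quadratic form $Q_2-\frac9{10}v^2$ is positive definite. Comparing coefficients gives $Q_3\ge\frac12v^3$, and the tangent at $v=\frac14$ gives $\frac12v^3\ge\frac3{32}v-\frac1{64}$. Hence the difference between the two sides of (6) is at least
$$\tfrac9{10}v^2-\tfrac{47}{96}v+\tfrac{13}{192},$$
which is positive because its discriminant is negative. ∎

*Proof of Lemma 9.* Let $f_c$ be the density of $Z_c$, and put $\psi_c=\mathbb E(a-\sqrt{Z_c})_+^2$. Since $f_{c+1}'=f_c-f_{c+1}$, integration by parts gives
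$$\psi_c-\psi_{c+1}=\mathbb E\bigl(aZ_{c+1}^{-1/2}-1\bigr)_+ .$$
Write $\xi_i=Z_{s+i}^{-1/2}$. Then
$$\mathbb E[\psi_{s+J}]\le\psi_s-\tfrac14\mathbb E(a\xi_1-1)_+-\tfrac1{16}\mathbb E(a\xi_2-1)_+ .$$
We also have
$$\psi_s+\mathbb E\bigl(\sqrt{Z_s}-a\bigr)_+^2=(a-\sqrt s)^2+2a(\sqrt s-\gamma_s),\qquad\mathbb E[\xi_1]=\frac{\gamma_s}s .$$
Put $b=1/a$ and use $(\xi_1-b)_+=\xi_1-b+(b-\xi_1)_+$. It then suffices to prove that
$$\mathbb E(b-\xi_1)_++\tfrac14\mathbb E(\xi_2-b)_+\ \ge\ \Delta_s:=8\sqrt s-\Bigl(8+\frac1s\Bigr)\gamma_s.\tag{16}$$

For $z\le4s+4$ we have $f_{s+1}(z)\ge\frac14f_{s+2}(z)$. The left side of (16) is therefore at least
$$\tfrac14\,\mathbb E\bigl[\,|\xi_2-b|\,;\ Z_{s+2}\le4s+4\bigr].$$
By Chebyshev's inequality, the event here has probability at least $1-(s+2)/(3s+2)^2\ge\frac{15}{16}$.

Let $v=s+\frac52$. The density of $\xi_2$ at $z^{-1/2}$ is $2z^ve^{-z}/\Gamma(s+2)$. By Stirling's bound $v^ve^{-v}\le\Gamma(v+1)/\sqrt{2\pi v}$ and by (7), this density is at most
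$$\sqrt{2v/\pi}\;\gamma_{s+2}\le M:=0.8\bigl(s+\tfrac94\bigr).$$
A measure of mass $\rho$ with density at most $M$ has first absolute moment at least $\rho^2/(4M)$ about any point. Thus the left side of (16) is at least
$$\frac{(15/16)^2}{16M}>\frac{0.068}{s+9/4}.$$

For $s=2$, the last bound is $0.016$, while $\Delta_2=8\sqrt2-\frac{51}8\sqrt\pi<0.015$. For $s\ge3$, put $t=1/(8s)$. Then (7) gives
$$\Delta_s\le8\sqrt s\,\bigl(1-(1+t)e^{-t}\bigr)\le4\sqrt s\,t^2=\frac1{16s^{3/2}}<\frac{0.068}{s+9/4}.$$
This proves (16). ∎
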